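# Tight Pass Bounds for Gaussian Kernel Density Mode-Seeking with Polynomial Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Mean-Shift scans the whole data set at every iteration. Its stochastic gradient variant was proposed as a way to obtain a comparable answer from one scan with little memory. We determine how many scans are needed to find any point at which the Gaussian Mean-Shift vector of $N$ data points has length at most $\varepsilon$ bandwidths. For memory $N^{\delta}$, with $\delta\in(0,1)$ fixed and $N^{-c(\delta)}\le\varepsilon\le1$, we prove that $\Theta(\sqrt{\log N}/\varepsilon)$ passes are necessary and sufficient when the data and their order are worst-case. The upper bound is attained in every dimension by a buffered stochastic Mean-Shift that stores at most $N^\delta$ points. The lower bound is unconditional, applies to every randomized algorithm with $N^\delta$ bits of memory, and uses dimension $O(\log N)$. In contrast, for fixed $\varepsilon$ and a uniformly random order, one pass and $N^{o(1)}$ stored points suffice.

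## 1. Introduction

Clustering, segmentation and tracking are often carried out by locating the modes of a kernel density estimate (KDE) [10]. We consider the Gaussian kernel $K(y,x)=e^{-\|y-x\|^2/2}$; any common bandwidth matrix reduces to this case by a linear change of variables. The unnormalized KDE of $x_1,\dots,x_N\in\mathbb R^d$ is

$$F(y)=\sum_{i=1}^N K(y,x_i).\tag{1}$$

The Mean-Shift (MS) algorithm repeatedly replaces $y$ by

$$m(y)=\sum_{i=1}^N\lambda_y(i)\,x_i,\qquad \lambda_y(i)=\frac{K(y,x_i)}{F(y)}.\tag{2}$$

The MS vector $g(y)=m(y)-y$ equals $\nabla\log F(y)$. We call $y$ *$\varepsilon$-stationary* if $\|g(y)\|\le\varepsilon$. This is the usual stopping rule of MS. It accepts every local mode, however low, and also saddle points, so a lower bound for it applies to stricter notions of a mode as well. Started at a data point, batch MS meets this rule after $O(\varepsilon^{-2}\log N)$ passes over the data.

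Yuan and Li [17] introduced stochastic gradient MS (SG-MS), which updates its estimate at each data point and then forgets the point. They observed that one pass typically comes close to a mode. They also reported a failure, and attributed it to having to decide before the rest of the data is seen. This leaves a basic question open. Can some better incremental method replace the passes of batch MS by a single one? If not, how many passes are needed?

We study this question in the streaming model. An algorithm reads the points in the same order in each pass. It knows $N$, $d$ and $\varepsilon$, may use random bits and unlimited computation, and is charged only for the state it keeps between points. Fix $\delta\in(0,1)$, let $N$ be large, and let $N^{-c}\le\varepsilon\le1$ for a small $c=c(\delta)>0$. We prove three results.

- In any dimension and any order, $O(\sqrt{\log N}/\varepsilon)$ passes and $N^\delta$ stored points suffice to find an $\varepsilon$-stationary point with probability $0.9$ (Theorem 1).
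- In dimension $O(\log N)$ and worst-case order, $\Omega(\sqrt{\log N}/\varepsilon)$ passes are necessary, even with $N^{1-\delta}$ bits of memory (Theorem 2).
- In any dimension and uniformly random order, one pass and $N^{o(1)}$ stored points suffice with probability $0.85$, provided $\varepsilon\sqrt{\log N}/\log\log N\to\infty$ (Theorem 3).

For fixed accuracy and memory $N^\delta$, one-pass mode-seeking is therefore possible on every shuffled data set, while no constant number of passes is enough in the worst order.

Earlier guarantees concern different questions. Lee et al. [13] and Luo et al. [14] study the time needed to approximate the global mode. The samples used in [13] grow with $N/\max F$, which can be of order $N$. Streaming space bounds are known for evaluating kernel sums [9] and for aggregate statistics of a KDE [18]. Lower bounds for stationary points of general smooth functions [3, 6] restrict the algorithm to derivative queries, so they do not cover algorithms that see the data. Babichenko et al. [4] show that exact local search on graphs needs much communication. Here batch MS already communicates little, and the obstacle is the number of rounds. We know of no earlier superconstant pass lower bound for KDE mode-seeking.

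Our lower bound draws on three known ideas: hidden paths in local search [1, 4, 12], pointer chasing [15], and hiding a frequent item among many players [2, 5]. The new step is to combine them in a sum of identical positive kernels that has no stationary point away from the end of the path.

Section 2 gives the algorithm, Section 3 proves it optimal, and Section 4 applies it to shuffled data. Section 5 concludes. Logarithms are natural, $N\ge3$, and $a_+=\max(a,0)$.

## 2. Buffered Stochastic Mean-Shift

Our buffered stochastic MS (BS-MS) uses each pass to collect a sample that supports many MS steps. Since Gaussian MS is an EM algorithm [8], each step is a Monte Carlo EM step [16]. Reweighting one sample throughout a ball is also the principle of the ReSQue estimator for Gaussian-smoothed convex functions [7].

### 2.1. Algorithm

Let $0<\varepsilon\le1$. For a radius $r\ge0$ and an *anchor* $a\in\mathbb R^d$, define

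$$\bar K_r(a,x)=\frac1N\Big\lceil N\exp\big(-\tfrac12(\|x-a\|-r)_+^2\big)\Big\rceil .$$

Then $K(y,x)\le\bar K_r(a,x)\le 1$ whenever $\|y-a\|\le r$. Set

$$J=\lceil11\varepsilon^{-2}\log N\rceil,\qquad M=\lceil640J\varepsilon^{-2}\log N\rceil,\qquad B=JM,$$

$$\Gamma=2e^{r^2+r\sqrt{2\log N}},\qquad S=\lceil20B\Gamma\rceil .$$

A *buffer at $a$* is a list of $S$ independent data points, each drawn with probability proportional to $\bar K_r(a,x_i)$. One pass fills it by reservoir sampling: an arriving point replaces each entry independently, with probability equal to its share of the total weight seen so far.

> **Algorithm 1: BS-MS with radius $r>0$**
>
> Let $y_0=a=x_1$. Make a pass to fill a buffer at $a$.
>
> For $t=0,\dots,J-1$:
>
> 1. If $\|y_t-a\|>r$, let $a=y_t$ and make a pass to fill a new buffer at $a$.
> 2. Read unused buffer entries, accepting $x$ with probability $K(y_t,x)/\bar K_r(a,x)$, until $M$ are accepted.
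> 3. Let $y_{t+1}$ be the mean of the accepted entries.
> 4. If $\|y_{t+1}-y_t\|\le3\varepsilon/4$, return $y_t$.
>
> Fail if a buffer runs out, if the loop ends, or if more than $1+8\log N/(\varepsilon r)$ passes are requested.

The rounding in $\bar K_r$ makes the running weight a multiple of $1/N$. The state thus consists only of data points, sums of data points and integer counters.

### 2.2. Relation to Batch Mean-Shift

The first inequality below is the familiar quadratic bound behind MS [8, 11].

**Lemma 1.** *For all $y,y'$,*

$$\log\frac{F(y')}{F(y)}\ge\langle g(y),y'-y\rangle-\tfrac12\|y'-y\|^2=\tfrac12\|g(y)\|^2-\tfrac12\|y'-m(y)\|^2.\tag{3}$$

*Moreover, $\sum_i\lambda_y(i)\|x_i-y\|^2\le2\log(N/F(y))$.*

*Proof.* Apply Jensen's inequality to the identities

$$\frac{F(y')}{F(y)}=\sum_i\lambda_y(i)e^{\langle x_i-y,\,y'-y\rangle-\|y'-y\|^2/2},\qquad \frac N{F(y)}=\sum_i\lambda_y(i)e^{\|x_i-y\|^2/2}.\qquad\square$$

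The *ideal run* is Algorithm 1 with infinite buffers and no limit on passes. By rejection sampling, its accepted entries at step $t$ are independent draws from $\lambda_{y_t}$. Call step $t$ *accurate* if $\|y_{t+1}-m(y_t)\|\le\varepsilon/4$.

**Lemma 2.** *If the ideal run reaches step $t$ and all earlier steps were accurate, then*

$$\log F(y_t)\ge\log F(y_s)+\tfrac\varepsilon8\|y_t-y_s\|\qquad(s\le t).\tag{4}$$

*With probability at least $0.9$, all its steps are accurate, it reads at most $S$ entries in total, and it returns an $\varepsilon$-stationary point.*

*Proof.* Consider an accurate step that does not return, and write $g=g(y_t)$. Then $\|g\|\ge\varepsilon/2$. Hence $\|y_{t+1}-m(y_t)\|\le\|g\|/2$ and $\|y_{t+1}-y_t\|\le\frac32\|g\|$. By (3), $\log F$ increases by at least

$$\tfrac38\|g\|^2\ge\max\big\{\tfrac3{32}\varepsilon^2,\ \tfrac\varepsilon8\|y_{t+1}-y_t\|\big\}.$$

This gives (4). Since $F(y_0)\ge1$ and $F\le N$, there cannot be $J$ such steps. An accurate step that does return has $\|g(y_t)\|\le\varepsilon$.

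Suppose now that all steps before $t$ were accurate, so that $F(y_t)\ge F(a)\ge1$. By Lemma 1 and Markov's inequality, step $t$ is inaccurate with probability at most $32\log N/(M\varepsilon^2)\le1/(20J)$. So all steps are accurate with probability at least $0.95$.

If $\|x-a\|\le r+\sqrt{2\log N}$, then

$$\bar K_r(a,x)\le e^{r\|x-a\|}K(a,x)+\tfrac1N\le\tfrac\Gamma2K(a,x)+\tfrac1N .$$

Otherwise $\bar K_r(a,x)=1/N$. Thus $\sum_i\bar K_r(a,x_i)\le\Gamma F(a)$, and each entry read at step $t$ is accepted with probability at least $1/\Gamma$. The expected number of entries read, up to and including the first inaccurate step, is therefore at most $B\Gamma$. This number exceeds $S$ with probability at most $0.05$. $\square$

### 2.3. On the Number of Passes

**Theorem 1.** *For any data set in any dimension and any order, and any $0<\varepsilon\le1$ and $r>0$, BS-MS returns an $\varepsilon$-stationary point with probability at least $0.9$. It makes at most $1+8\log N/(\varepsilon r)$ passes and stores $O(S)$ points. In particular, for $\delta\in(0,1)$ and $r=\frac\delta4\sqrt{\log N}$, it makes at most*

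$$1+\frac{32\sqrt{\log N}}{\delta\varepsilon}$$

*passes and stores $O(N^{\delta/2}\varepsilon^{-6}\log^3N)$ points.*

*Proof.* On the event of Lemma 2, each change of anchor raises $\log F(a)$ by at least $\varepsilon r/8$, by (4). Since $0\le\log F(a)\le\log N$, the pass limit is respected, and the algorithm agrees with the ideal run. Finally, $B=O(\varepsilon^{-6}\log^3N)$, and the stated radius gives $\Gamma\le2N^{\delta/2}$. $\square$

## 3. Optimality Analysis

The following is our main result.

**Theorem 2.** *For every $\delta\in(0,1)$ there is $c>0$ such that the following holds as $N\to\infty$. Let $N^{-c}\le\varepsilon\le1$ and $1\le p\le c\sqrt{\log N}/\varepsilon$. There is a distribution on sequences of $N$ points, in dimension $d\le\log N$ and with coordinates in $[-N,N]\cap N^{-1}\mathbb Z$, on which every randomized $p$-pass algorithm with $N^{1-\delta}$ bits of memory has probability $o(1)$ of returning a point within distance $\sqrt d$ of an $\varepsilon$-stationary point.*

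The data will be a sample from a density on a long cylinder. A background rises toward the near end. A much denser tube follows a random zigzag and rises toward the far end. Only the far end of the tube contains stationary points.

Each straight section of the tube is delivered as many light copies, and each copy is mixed with decoy sections. The true copies add up, while the decoys remain negligible against the background. The sections arrive from far to near, so that a pass reveals only one more of them. A section has length $\Theta(\sqrt{\log N})$ and raises $\log F$ by $\Theta(\varepsilon\sqrt{\log N})$. This leaves room for $\Theta(\sqrt{\log N}/\varepsilon)$ sections.

### 3.1. Preliminaries

We make no attempt to optimize constants. Put

$$q=e^{700/\delta},\qquad D=\Big\lfloor\frac{\log N}{260+\log q}\Big\rfloor,\qquad d=D+1,\qquad T=p+1,$$

$$\rho=24\sqrt D,\qquad R=q\rho,\qquad \ell=16R,\qquad\gamma=16\varepsilon,\qquad\eta=e^{-3D}.$$

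Throughout, $q$ is fixed and $D$ is sufficiently large. Since $\gamma\ell=6144\,q\,\varepsilon\sqrt D$, a small enough $c$ ensures that

$$\varepsilon\ge e^{-D},\qquad\gamma(T+1)\ell\le D.\tag{5}$$

Write points of $\mathbb R^d$ as $x=(t,u)$ with $u\in\mathbb R^D$. Let

$$\Omega=\{(t,u):0\le t\le(T+1)\ell,\ \|u\|\le2R\},$$

and let $\Omega^+$ be the set of points within distance $4$ of $\Omega$. By (5), $(T+1)\ell\le De^D$. Hence both $T$ and the diameter of $\Omega^+$ are at most $e^{2D}$.

Let $Z\ni0$ be a maximal $\rho$-separated subset of the ball of radius $R$ in $\mathbb R^D$. Comparing volumes shows that $n=|Z|\ge q^D$, and that a ball of radius $k\rho$ contains at most $(2k+1)^D$ points of $Z$.

### 3.2. On the Hidden Path

Let $z_0=0$, and let $z_1,\dots,z_T$ be independent and uniform in $Z$. Write $\omega_j=(z_{j-1},z_j)$. There are $TW$ players $(j,w)$, where $1\le j\le T$ is the *layer* and $1\le w\le W$. Player $(j,w)$ holds

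$$X_{j,w}=Y_{j,w}\cup\{\omega_j\}.$$

The decoy set $Y_{j,w}$ contains each element of $Z^2$ with probability $\theta$, independently of everything else. We choose $W$ and $\theta$ in Section 3.4.

**Lemma 3.** *Consider a deterministic protocol with $p=T-1$ rounds. In each round every player writes $s$ bits on a public board, in a fixed order in which higher layers come first. The joint law of the path and the transcript is within total variation distance*

$$TW\sqrt{2ps/(\theta n^2)}$$

*of a law under which $z_T$ is uniform and independent of the transcript.*

*Proof.* Let $\mu$ be the law of a decoy set, and let $\mu_\omega$ be $\mu$ conditioned on containing $\omega$. For a player $i=(j,w)$ and a transcript $\pi$, let $A_i^k$ be the set of inputs consistent with that player's first $k$ messages in $\pi$. The inputs are independent given the path $z$, so the true law is

$$P(z,\pi)=n^{-T}\prod_{i=(j,w)}\mu_{\omega_j}(A_i^p).$$

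Define another law $Q$ by drawing $z$ as before and then generating the messages in order. In round $k$, player $i=(j,w)$ sends each possible message with probability

$$\frac{\mu(A_i^k)}{\mu(A_i^{k-1})}\quad\text{if }k<j,\qquad\qquad\frac{\mu_{\omega_j}(A_i^k)}{\mu_{\omega_j}(A_i^{k-1})}\quad\text{if }k\ge j.$$

If the denominator is zero, it sends a fixed message. Layer $T$ never uses the second rule, so under $Q$ the endpoint $z_T$ is uniform and independent of $\pi$.

On the support of $Q$ we have $\mu(A_i^{j-1})>0$, and we put

$$L_i=\mu_{\omega_j}(A_i^{j-1})/\mu(A_i^{j-1}).$$

On that support $P=Q\prod_iL_i$. Indeed, the products telescope if every $L_i$ is positive, and otherwise both sides vanish. Since $(1-ab)_+\le(1-a)_++(1-b)_+$ for $a,b\ge0$,

$$\mathrm{TV}(P,Q)=\mathbb E_Q\Big(1-\prod_iL_i\Big)_+\le\sum_i\mathbb E_Q(1-L_i)_+.\tag{6}$$

In layer $1$ we have $L_i=1$. Fix a player $i$ in a layer $j\ge2$. Let $\pi'$ be the transcript up to and including its message in round $j-1$. This determines $A=A_i^{j-1}$. Under $Q$, the first $j-2$ rounds use only $z_0,\dots,z_{j-2}$. The messages of round $j-1$ in $\pi'$ come from layers at least $j$, and these follow the first rule. Therefore $\omega_j$ is uniform in $Z^2$ and independent of $\pi'$.

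Put $\alpha_\omega=\mu(\omega\in X\mid A)$, so that $L_i=\alpha_{\omega_j}/\theta$. Relative entropy with respect to a product measure is at least the sum over the marginals. Also, the binary relative entropy satisfies $\mathrm{kl}(\alpha\|\theta)\ge(\theta-\alpha)_+^2/(2\theta)$. Hence

$$\log\frac1{\mu(A)}=\mathrm{KL}\big(\mu(\cdot\mid A)\,\|\,\mu\big)\ge\frac\theta2\sum_{\omega\in Z^2}\Big(1-\frac{\alpha_\omega}\theta\Big)_+^2 .$$

Under $Q$, $\mu(A)$ is the product of the conditional probabilities of the player's first $j-1$ messages. So $\mathbb E_Q\log(1/\mu(A))$ is a sum of $j-1$ conditional entropies of $s$-bit messages, and is at most $ps$. It follows that

$$\mathbb E_Q(1-L_i)_+^2\le\frac{2ps}{\theta n^2}.$$

The Cauchy–Schwarz inequality and (6) complete the proof. $\square$

### 3.3. On the Density

Let $\zeta:\mathbb R\to\mathbb R^D$ interpolate linearly between the values $\zeta((j+1)\ell)=z_j$, $0\le j\le T$, and be constant outside $[\ell,(T+1)\ell]$. Its speed is at most $2R/\ell=1/8$, and $\|\zeta\|\le R$. For $x=(t,u)$ define

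$$\Delta(x)=\|u-\zeta(t)\|,$$

$$U(x)=120D+\gamma t-\sqrt D\,(\Delta(x)-6\rho)_+,\qquad V(x)=-\gamma(t+\|u\|),$$

$$\nu=\mathbf 1_\Omega\,e^{\max(U,V)}.$$

Here $U$ describes the tube and $V$ the background. The function $\Delta$ is $\frac98$-Lipschitz. By (5), on $\Omega$ we have

$$-2D\le V\le0,\qquad U\le121D.\tag{7}$$

For $y=(t_y,u_y)$, define the terminal region by

$$\mathcal T=\{y:\ t_y>(T+1)\ell-\rho,\ \Delta(y)<8\rho\}.$$

Every $y\in\mathcal T$ satisfies $\|u_y-z_T\|<9\rho$. Outside $\mathcal T$, a single direction lowers $\nu$ throughout a large ball.

**Lemma 4.** *For every $y\notin\mathcal T$ there is $\xi\in\mathbb R^d$ with $\|\xi\|^2\le5/4$ such that*

$$\nu(x+\varepsilon\xi)\le e^{-4\varepsilon^2}\nu(x)\qquad\text{whenever }\|x-y\|\le\rho .$$

*Proof.* Write $x=(t,u)$ and $x'=x+\varepsilon\xi=(t',u')$. We may assume $x'\in\Omega$. It suffices to show that $x\in\Omega$ and that $\max(U,V)$ drops by at least $\gamma\varepsilon/4=4\varepsilon^2$ from $x$ to $x'$.

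When $\Delta(y)\ge4\rho$, let $v=(u_y-\zeta(t_y))/\Delta(y)$. The vector $u-\zeta(t)$ is within $\frac98\rho\le\frac9{32}\Delta(y)$ of $\Delta(y)v$, so its angle with $v$ has cosine at least $3/4$. For $\xi=(\sigma,v/2)$ with $|\sigma|\le1$, this gives

$$\Delta(x')\ge\Delta(x)+\tfrac38\varepsilon-\tfrac18\varepsilon=\Delta(x)+\tfrac14\varepsilon.\tag{8}$$

*Case 1: $\Delta(y)<8\rho$.* If $\Delta(y)<4\rho$, take $\xi=(-1,0)$; then $\Delta(x),\Delta(x')\le6\rho$. Otherwise take $\xi=(-1,v/2)$ and use (8). Either way, $U(x')\le U(x)-\gamma\varepsilon$.

Both $\Delta(x)$ and $\Delta(x')$ are at most $11\rho$. Since $5\rho\sqrt D=120D$, we get $U(x')\ge0\ge V(x')$. So $\max(U,V)$ drops by at least $\gamma\varepsilon$.

Also $\|u\|\le R+11\rho\le2R$. Because $y\notin\mathcal T$, we have $0\le t'\le t\le t_y+\rho\le(T+1)\ell$. Hence $x\in\Omega$.

*Case 2: $\Delta(y)\ge8\rho$.* Take $\xi=(\sigma,v/2)$, with $\sigma=0$ if $t_y\le\ell/2$ and $\sigma=1$ otherwise. Since $\Delta(x)\ge6\rho$, (8) gives

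$$U(x')\le U(x)+\gamma\varepsilon-\sqrt D\,\varepsilon/4\le U(x)-\gamma\varepsilon .$$

If $\sigma=1$, then $V(x')\le V(x)-\gamma\varepsilon/2$. If $\sigma=0$, then $t=t'\le\ell$, so $\zeta(t)=0$ and (8) gives $V(x')\le V(x)-\gamma\varepsilon/4$.

It remains to check that $x\in\Omega$. Either $t=t'$, or $0\le\ell/2-\rho\le t\le t'$. If we had $\|u\|>2R$, then

$$\langle u,\,u_y-\zeta(t_y)\rangle\ge\|u\|(\|u\|-\rho-R)\ge0 .$$

This would give $\|u'\|\ge\|u\|>2R$, contrary to $x'\in\Omega$. $\square$

Let $G(y)=\int\nu(x)K(y,x)\,dx$. For $y\in\Omega^+$, the cylinder $\Omega$ contains a unit cube lying entirely within distance $2\sqrt d$ of $y$. By (7),

$$G(y)\ge e^{-2D-2d}\ge e^{-5D}.\tag{9}$$

On the other hand,

$$\max\nu\cdot\int_{\|x\|>\rho}e^{-\|x\|^2/2}dx\le e^{121D}e^{-\rho^2/4}(4\pi)^{d/2}\le e^{-21D}.$$

Now $G(y+\varepsilon\xi)=\int\nu(x+\varepsilon\xi)K(y,x)\,dx$. Splitting this integral at $\|x-y\|=\rho$ and applying Lemma 4 yields

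$$G(y+\varepsilon\xi)\le(e^{-4\varepsilon^2}+\eta)\,G(y)\qquad(y\in\Omega^+\setminus\mathcal T).\tag{10}$$

### 3.4. On the Data Set

We now let the players generate a sample from approximately $\nu$, although none of them knows the path.

For $0\le j\le T$, let $\Omega_j$ be the part of $\Omega$ with $j\ell\le t<(j+1)\ell$. For $\omega=(z,z')\in Z^2$, define $\Delta_{j,\omega}$ and $U_{j,\omega}$ on $\Omega_j$ in the same way as $\Delta$ and $U$, with $\zeta$ replaced by the linear path from $z$ at $j\ell$ to $z'$ at $(j+1)\ell$. Put

$$\psi_{j,\omega}=\mathbf 1_{\Omega_j}\big(e^{U_{j,\omega}}-e^V\big)_+,\qquad\nu_0=\mathbf 1_\Omega e^V+\psi_{0,(0,0)} .$$

These functions do not depend on the hidden path, and $\nu=\nu_0+\sum_{j=1}^T\psi_{j,\omega_j}$ almost everywhere. By (7), $\psi_{j,\omega}$ is at most $e^{121D}$ and vanishes where $\Delta_{j,\omega}\ge12\rho$. It is at least $1$ on the part of $\Omega_j$ where $\Delta_{j,\omega}\le6\rho$, so $\int\psi_{j,\omega}\ge1$.

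Set

$$W=\lceil e^{127D}\rceil,\qquad\theta=e^{-131D}/n,\qquad\Lambda=N\Big/\!\int\nu_0 .$$

A ball of radius $2R$ in $\mathbb R^D$ has volume at most $(200q)^D$, so $\int\nu_0\le e^{128D}q^D$. Since $N\ge(e^{260}q)^D$, we have $\Lambda\ge e^{132D}$.

The stream is formed as follows.

1. The players take turns, higher layers first. For each $\omega\in X_{j,w}$, player $(j,w)$ appends $\lfloor\Lambda W^{-1}\int\psi_{j,\omega}\rfloor$ independent points with density proportional to $\psi_{j,\omega}$.
2. The stream is completed to length $N$ with independent points of density proportional to $\nu_0$. If it is already longer, it is cut at $N$.
3. Every coordinate is rounded to the nearest multiple of $1/N$.

**Lemma 5.** *With probability $1-o(1)$, the KDE of this stream satisfies $\log F=\log(\Lambda G)+O(\eta)$ uniformly on $\Omega^+$.*

*Proof.* We first bound the decoys. Choose a $\rho$-net inside each $\Omega_j$, with $e^{O(D)}$ points in all. If $\psi_{j,\omega}(x)>0$, then $\Delta_{j,\omega}\le14\rho$ at the net point of $\Omega_j$ nearest to $x$.

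At a fixed net point, the center of the tube of $\omega=(z,z')$ is a fixed convex combination of $z$ and $z'$. Fix the endpoint with the smaller coefficient. The condition $\Delta_{j,\omega}\le14\rho$ then confines the other endpoint to a ball of radius $28\rho$. So at most $57^Dn$ pairs satisfy it.

The number of occurrences of these pairs in $Y_{j,1},\dots,Y_{j,W}$ is binomial, with mean at most $W\theta\,57^Dn\le We^{-126D}/6$. By the Chernoff bound it exceeds $We^{-126D}$ with probability at most $2^{-e^D}$. A union bound and (7) show that, with probability $1-o(1)$,

$$\frac1W\sum_{j,w}\sum_{\omega\in Y_{j,w}}\psi_{j,\omega}\le e^{-5D}\mathbf 1_\Omega\le\eta\,\nu_0\quad\text{everywhere}.\tag{11}$$

Condition on the path and on decoy sets that satisfy (11). The true sections have small total mass:

$$\sum_{j=1}^T\int\psi_{j,\omega_j}\le e^{123D}\Big(\frac{12\rho}{2R}\Big)^D\int\nu_0\le\eta\int\nu_0 .$$

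Hence the players append at most $2\eta N$ points. Each floor loses a fraction at most $W/\Lambda\le\eta$. Before rounding, the $N$ points are therefore independent, and their densities sum to a function between $(1-2\eta)\Lambda\nu$ and $(1+\eta)\Lambda\nu$.

For fixed $y\in\Omega^+$, the value $F(y)$ before rounding is a sum of independent variables in $[0,1]$. Its mean is $(1+O(\eta))\Lambda G(y)$, which is at least $\frac12e^{127D}$ by (9). By the Chernoff bound, its relative deviation from the mean exceeds $\eta$ with probability at most $\exp(-e^D)$.

Take a union bound over an $e^{-5D}$-net of $\Omega^+$, which has $e^{O(D^2)}$ points. On the convex set $\Omega^+$, both $\log F$ and $\log G$ are $e^{2D}$-Lipschitz, because each gradient is a difference of two points of $\Omega^+$. So the estimate extends from the net to all of $\Omega^+$. Finally, rounding changes each $\log K(y,x_i)$ by at most $e^{2D}\sqrt d/N\le\eta$. $\square$

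### 3.5. Proof of Theorem 2

Assume the event of Lemma 5, and let $y$ be $\varepsilon$-stationary. All data points, and hence $m(y)$, lie within distance $1$ of the convex set $\Omega$. So $y$ lies within distance $2$ of $\Omega$.

Suppose that $y\notin\mathcal T$, and take $\xi$ from Lemma 4. Both $y$ and $y+\varepsilon\xi$ lie in $\Omega^+$, so (10) and Lemma 5 give

$$\log F(y+\varepsilon\xi)\le\log F(y)-4\varepsilon^2+O(\eta).$$

But (3) gives

$$\log F(y+\varepsilon\xi)\ge\log F(y)-\varepsilon^2\|\xi\|-\tfrac12\varepsilon^2\|\xi\|^2\ge\log F(y)-2\varepsilon^2.$$

These are incompatible, since $\eta\le e^{-D}\varepsilon^2$. Thus every $\varepsilon$-stationary point lies in $\mathcal T$. As $\sqrt d\le\rho$, a successful output $(t,u)$ must satisfy $\|u-z_T\|<10\rho$.

Now take a $p$-pass algorithm with $N^{1-\delta}$ bits of memory. Fix its random bits. Fix also the list of samples for each triple $(j,w,\omega)$ and the list of samples from $\nu_0$. All of these are independent of the path and of the decoy sets.

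The players simulate one pass per round. Each runs the algorithm on its own points, then posts the memory state and the position in the stream. This takes $s\le2N^{1-\delta}$ bits. The last part of each pass, and the output, can be computed from the board.

A ball of radius $10\rho$ contains at most $21^D$ points of $Z$. By Lemma 3, the output satisfies $\|u-z_T\|<10\rho$ with probability at most

$$(21/q)^D+TW\sqrt{2ps/(\theta n^2)} .$$

We have $p<T\le e^{2D}$, $W\le2e^{127D}$, $\theta n^2\ge e^{-131D}q^D$ and $N<(e^{260}q)^{D+1}$. The square of the second term is therefore at most

$$8e^{391D}q^{-D}s=O\big(e^{651D}q^{-\delta D}\big)=O(e^{-49D}).$$

Averaging over the fixed randomness and adding the failure probability of Lemma 5 proves the theorem. $\square$

Apply Theorem 1 with $\delta$ and Theorem 2 with $1-\delta$. For $\varepsilon\ge N^{-\delta/24}$ and inputs as in Theorem 2, BS-MS uses $N^{3\delta/4+o(1)}$ bits. We obtain the following.

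**Corollary 1.** *Fix $\delta\in(0,1)$, and let $N^{-c}\le\varepsilon\le1$ for a small enough $c=c(\delta)>0$. Consider $N$ points in worst-case order, in dimension at most $\log N$, with coordinates in $[-N,N]\cap N^{-1}\mathbb Z$. With $N^\delta$ bits of memory, the number of passes needed to find an $\varepsilon$-stationary point with probability $0.9$ is $\Theta_\delta(\sqrt{\log N}/\varepsilon)$.*

## 4. Application to Shuffled Data

The lower bound depends on the order of the stream. In a random order, one buffer carries the iterate either to a stationary point or to a region where data are plentiful. From there, a short stretch of the stream can stand in for a whole pass, as SG-MS intends.

**Theorem 3.** *Let $N$ be large and $\log\log N/\sqrt{\log N}\le\varepsilon\le1$. Suppose that an arbitrary data set of $N$ points, in any dimension, is presented in uniformly random order. A one-pass algorithm finds an $\varepsilon$-stationary point of the KDE of the whole data set with probability at least $0.85$, and stores*

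$$\exp\big(O(\varepsilon^{-1}\sqrt{\log N}\,\log\log N)\big)$$

*points.*

*Proof.* Keep $J$, $M$ and $B$ as in Section 2.1, and set

$$\beta=\frac1{100B^2},\qquad F_0=2\cdot10^4B^3,\qquad r=\frac8\varepsilon\log F_0 .$$

Then $r=O(\varepsilon^{-1}\log\log N)=O(\sqrt{\log N})$, so the buffer size $S$ satisfies the stated bound.

Condition on the first point of the stream, and give it index $1$. Cut the rest into consecutive blocks $0,1,\dots,B$, whose sizes are multinomial with probabilities $1-B\beta,\beta,\dots,\beta$. Each remaining point then chooses its block independently with these probabilities. Put $x_1$ in block $0$.

The algorithm fills a buffer at $x_1$ from block $0$ alone. It runs BS-MS on this buffer until it returns or reaches $\|y_t-x_1\|>r$. In the latter case it continues the same iteration without a buffer. Its $k$-th further draw is a reservoir sample from block $k$ with weights $\bar K_0(y,\cdot)$, where $y$ is the current iterate. It fails if that block is empty. We call these the *late* draws.

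We compare this algorithm with the ideal run on the whole data set, whose late draws are those made after it abandons its first buffer. Call the ideal run *good* if two conditions hold:

- the event of Lemma 2 occurs;
- no late draw selects index $1$ or an index accepted earlier.

As long as the steps are accurate, (4) shows that $F\ge F_0$ at every late draw. A given index is then selected with probability at most $1/F_0$. So the run is good with probability at least $0.9-B^2/F_0\ge0.89$.

Couple the two runs as follows. The real buffer consists of the first $S$ entries of the first ideal buffer that lie in block $0$, with the same acceptance coins. Given the blocks, this buffer has the correct law.

Fix the first ideal buffer and its coins, which are independent of the blocks. Fix also a sequence $i_1,\dots,i_L$ of late indices, with $0\le L\le B$, that completes a good ideal run. Let $w_k$ be the iterate at which $i_k$ is drawn. Let $\mathcal E$ be the event that every index accepted from the first buffer lies in block $0$ and that each $i_k$ lies in block $k$. Then

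$$\Pr(\mathcal E)\ge(1-B\beta)^B\beta^L\ge0.99\,\beta^L .$$

On $\mathcal E$, only rejected entries have been deleted from the part of the buffer that the ideal run reads. The two runs therefore agree until the late draws.

Put $\Phi_k=\sum_{i\in\text{block }k}\bar K_0(w_k,x_i)$. Given blocks that satisfy $\mathcal E$, the real run draws $i_1,\dots,i_L$ with probability at least $\prod_kK(w_k,x_{i_k})/\Phi_k$. Moreover,

$$\mathbb E[\Phi_k\mid\mathcal E]\le1+\beta(F(w_k)+1)\le\beta F(w_k)+2 .$$

The function $\prod_k\Phi_k^{-1}$ is jointly convex. By Jensen's inequality, the real run reproduces this ideal run with probability at least

$$0.99\prod_{k=1}^L\frac{\beta K(w_k,x_{i_k})}{\beta F(w_k)+2}\ge0.99\Big(1-\frac{2B}{\beta F_0}\Big)\prod_{k=1}^L\lambda_{w_k}(i_k)\ge0.98\prod_{k=1}^L\lambda_{w_k}(i_k).$$

The last product is the probability of $i_1,\dots,i_L$ in the ideal run. Sum over these sequences and average over the buffer and its coins. The success probability is at least $0.98\cdot0.89>0.85$. $\square$

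## 5. Conclusion and Future Work

With memory $N^\delta$ and $N^{-c}\le\varepsilon\le1$, meeting the Gaussian MS stopping rule takes $\Theta(\sqrt{\log N}/\varepsilon)$ passes in the worst case, and BS-MS attains this bound. For fixed $\varepsilon$, shuffling the data reduces the number of passes to one.

The lower bound is asymptotic, has large constants, and uses a dimension that grows with $N$. It does not describe low-dimensional tasks such as color image segmentation.

Two questions remain open. First, with only $O(\varepsilon^{-6}\log^3N)$ stored points, Theorem 1 with $r=1/\sqrt{\log N}$ gives $O(\varepsilon^{-1}\log^{3/2}N)$ passes, a factor $\log N$ above Theorem 2. We do not know the truth in this range. Second, we do not know how many passes a random order requires when $\varepsilon$ is much smaller than $1/\sqrt{\log N}$.
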